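# Coupling from the Past and Subsampling near the Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foss and Tweedie showed that every uniformly ergodic Markov chain admits coupling from the past (CFTP) once it is replaced by a suitable $m$-step skeleton. We ask how small $m$ can be for a chain with mixing time $t$, and at what cost. For each $t$ we construct a chain for which every update rule fails when $m\le t$, and for which the best update rule needs on average $\exp\{\Theta(t/(m-t))\}$ skeleton steps when $t<m\le 2t$. If an update may also read finitely many earlier random seeds, the lower bounds remain valid and the example is the worst possible, up to constants in the exponent. Indeed, for such rules every chain with mixing time $t$ on a standard Borel space admits CFTP at each $m>t$, although the minorization used by Foss and Tweedie can require $m=2t$. The same worst-case bounds hold over finite irreducible chains.

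*Keywords:* coupling from the past, stochastic recursive sequences, uniform ergodicity, skeleton chains, small sets, co-adapted coupling

*AMS Subject classification:* 60J05, 60J10, 65C05

## 1 Introduction

The CFTP algorithm of Propp and Wilson [13] samples exactly from the invariant measure of a Markov chain by making the paths from all starting points coalesce. Foss and Tweedie [6, Theorem 4.2] identified uniform ergodicity as the condition under which this can be done. Their proof of sufficiency first passes to a skeleton of the chain. This paper is about how much of that subsampling can be removed.

Let $P$ be a transition law on a standard Borel space $\mathsf X$, and write $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. We say that $P$ belongs to $\mathcal M_t$, or has mixing time at most $t$, if it has an invariant probability measure $\pi$ with

$$\sup_x\|P^t(x,\cdot)-\pi\|\le 1/4. \tag{1}$$

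The uniformly ergodic chains are those that belong to some $\mathcal M_t$.

The construction in [6] chooses $m$ so that

$$P^m(x,\cdot)\ge\beta\varphi(\cdot),\qquad x\in\mathsf X, \tag{2}$$

for some $\beta>0$ and probability measure $\varphi$. It then applies the multigamma coupler of Murdoch and Green [12] to $P^m$. Kendall's extension to geometrically ergodic chains [9] also subsamples. As he points out, this amounts to letting the coupling look ahead within blocks of $m$ steps.

Under (1), the minorization (2) holds for $m\ge2t$. We recall the argument in Section 2; see [1, 14] for comparisons of mixing and minorization. Kendall and Montana [10] found a related doubling: a chain with a transition density has small sets of order two, but need not have any nontrivial ones of order one. Failure of (2), however, only prevents coalescence in a single skeleton step. It says nothing about coalescence over many steps.

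Particular update rules are known to fail for ergodic chains [5, 7]. There are also lower bounds for all co-adapted couplings [4, 11], obtained by keeping two paths apart. That method is unavailable when $m\ge t$, since one update rule then couples any given pair of paths in bounded mean time.

We find that the critical block length is the mixing time itself. For $m>t$, put

$$h=m-t,\qquad r=\lceil t/h\rceil. \tag{3}$$

In Sections 3 and 4 we construct a chain in $\mathcal M_t$ on which no update rule for $P^m$ coalesces when $m\le t$. When $m>t$, the least mean coalescence time for this chain is exponential in $r$. At $m=t+1$, therefore, CFTP is possible but takes time exponential in $t$. These statements hold in the framework of i.i.d. random maps used in [6].

In Section 5 we show that no chain in $\mathcal M_t$ is substantially worse, provided each update may read $r+1$ earlier seeds. The lower bounds allow this freedom too. The construction needs no small set of order $m$, and it halves the block length required by (2). We do not know whether the earlier seeds can always be dispensed with.

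In Section 6 we pass to finite chains. We also show that, for $m\ge t$, the cost lies in *verifying* that a backward coupling has occurred.

Throughout, running time means the number of skeleton steps. As in [6], we do not count the work of evaluating an update.

## 2 Recursions for skeleton chains

Let $\{\xi_n\}_{n\in\mathbb Z}$ be i.i.d. uniform variables on $[0,1]$, called seeds. A *recursion for $P^m$ with memory $L$* is a sequence of random maps

$$F_n(x)=f(x;\xi_{n-L},\dots,\xi_{n-1},\xi_n),$$

where $f$ is measurable and

$$f(x;s_1,\dots,s_L,\xi_0)\sim P^m(x,\cdot)\quad\text{for all }x,s_1,\dots,s_L. \tag{4}$$

When $L=0$ we call the recursion *memoryless*. This is the representation in [6]. When $L>0$ it is a stochastic recursive sequence with a stationary, $L$-dependent driving sequence, in the sense of [3]. By (4), earlier seeds can affect how the paths are coupled, but not the law of any one path.

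Put $\Phi_n=F_{-1}\circ\cdots\circ F_{-n}$. The *vertical backward coupling time*, in the form used in the proof of [6, Theorem 4.2], is

$$T=\min\{n\ge0:\Phi_n\text{ is constant}\}.$$

The event $\{T\le n\}$ is co-analytic, so it is measurable after completion. For any memory, $\Phi_n(x)\sim P^{mn}(x,\cdot)$, and $\Phi_n=\Phi_T$ for $n\ge T$. Hence, under (1), if $T<\infty$ a.s. then the value of $\Phi_T$ is an exact draw from $\pi$.

We use two standard facts about standard Borel spaces [8, Chapter 1]. Densities and disintegrations of finite kernels can be chosen jointly measurable. Also, a probability kernel can be sampled by a measurable function of its argument and one uniform variable.

**Example 1: Twice the mixing time.** Let $P\in\mathcal M_t$. Let $g(z,\cdot)$, with values in $[0,1]$, be the density with respect to $\pi$ of the measure $P^t(z,\cdot)\wedge\pi$, and put $\bar g(u)=\int g(z,u)\pi(dz)$. For $m\ge2t$, (1) gives

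$$P^m(x,du)\ge\Big(\int P^{m-t}(x,dz)g(z,u)\Big)\pi(du)\ge(\bar g(u)-1/4)^+\pi(du).$$

The last measure has mass at least $1/2$, so (2) holds with $\beta=1/2$. With probability $\beta$, send all states to one draw from $\varphi$; otherwise use the residual laws $(P^m(x,\cdot)-\beta\varphi)/(1-\beta)$. This is the multigamma coupler. It is memoryless, and $\mathsf ET\le2$.

**Co-adapted families.** Our lower bounds use only one property of a recursion. Call processes $\{Y^i_n\}_{n\ge0}$, $i\in\mathbb N$, a *co-adapted family* for $P^m$ if they are adapted to a common filtration $\{\mathcal F_n\}$ and

$$\mathsf P(Y^i_{n+1}\in\cdot\mid\mathcal F_n)=P^m(Y^i_n,\cdot)\quad\text{a.s., for all }i,n. \tag{5}$$

By (4), the paths $Y^i_{n+1}=F_n(Y^i_n)$ form such a family whenever their starting points are independent of the seeds.

## 3 A chain that resists coalescence

The states of our chain will be words, and each symbol in a word will forbid a small set of values for the next symbol. The forbidden sets will be too small to affect mixing. However, if the old symbols vary enough from one path to another, the new symbols will have to vary as well, under any coupling. We first construct these sets. Random deletion at many scales is also behind the example in [10]; here we need an obstruction that reproduces itself at every step.

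Fix $t\ge1$, and put

$$\gamma=\frac1{16t},\qquad \eta=\frac1{64t^2}.$$

Choose an integer $j_0\ge10$ with $2^{1-j_0}\le\eta$. Starting from $k_1=1$, define for $j\ge1$

$$p_j=2^{-j-j_0},\qquad b_j=p_j^{-jk_j},\qquad k_{j+1}=b_j^3.$$

Let $S_j$ be a set with $b_j^{11}$ elements.

**Lemma 3.1** *For each $j$ there are sets $N_j(a)\subset S_j$, $a\in S_{j+1}$, with the following properties.*

*(i) Each $N_j(a)$ contains at most a fraction $2p_j$ of $S_j$. Each element of $S_j$ lies in $N_j(a)$ for at most a fraction $2p_j$ of the values of $a$.*

*(ii) Let $K\subset S_{j+1}$ have $k_{j+1}$ elements. Call $V\subset S_j$ free for $K$ if $1\le|V|\le jk_j$ and $V\not\subset N_j(a)$ for every $a\in K$. Then some set $D\subset S_j$ with $|D|\le b_j^7$ meets every set that is free for $K$.*

**Proof** Write $b=b_j$. We have $b\ge2^{j+j_0}\ge2^{11}$, $p_j\ge1/b$ and $jk_j\le\log_2b$. It follows that

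$$jk_j\ln b\le b,\qquad \ln b_{j+1}\le(j+1)(j+1+j_0)b^3\le b^4.$$

Place each $u\in S_j$ in each $N_j(a)$ independently with probability $p_j$. Each count in (i) is binomial with mean at least $b^{10}$. By Chernoff's bound, (i) fails with probability at most $2\exp(11b^4-b^{10}/3)<1/2$.

Now fix $K$, and fix $b^6$ disjoint nonempty subsets of $S_j$, each of size at most $jk_j$. Any one of them lies in a given $N_j(a)$ with probability at least $p_j^{jk_j}=1/b$. These $b^9$ events are independent. The subsets are therefore all free for $K$ with probability at most $\exp(-b^8)$.

There are at most $b_{j+1}^{11b^3}\le\exp(11b^7)$ choices of $K$, and at most $b^{11jk_jb^6}\le\exp(11b^7)$ choices of the subsets. Since $\exp(22b^7-b^8)<1/2$, there is an outcome for which (i) holds and no $K$ has $b^6$ disjoint free sets. For this outcome, take $D$ to be the union of a maximal disjoint collection of free sets. Then $|D|\le jk_jb^6\le b^7$. ∎

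A *symbol* is an element $u=(u_j)$ of $S=\prod_jS_j$, and $u_j$ is its value at *level* $j$. Let $\lambda$ be the product of the uniform measures. We say that $u$ *avoids* $v$ if

$$u_j\notin N_j(v_{j+1})\quad\text{for all }j.$$

Since $\sum_j2p_j\le\eta$, Lemma 3.1(i) gives, for every $w\in S$,

$$\lambda\{u:u\text{ avoids }w\}\ge1-\eta,\qquad \lambda\{v:w\text{ avoids }v\}\ge1-\eta. \tag{6}$$

Call a countable family of symbols $\{v^i\}_{i\in I}$ *rich* if

$$\limsup_{j\to\infty}\frac{|\{v^i_j:i\in I\}|}{k_j}=\infty.$$

A family with a rich subfamily is rich, and a constant family is not rich.

**Lemma 3.2** *Let $\{v^i\}_{i\in I}$ be a fixed rich family.*

*(i) Let $U^i$, $i\in I$, be random symbols with any joint law. If each $U^i$ has law at most $2\lambda$ and avoids $v^i$ a.s., then $\{U^i\}$ is a.s. rich.*

*(ii) Let $E_i$, $i\in I$, be events of probability at least $c$. Then the subfamily of those $v^i$ for which $E_i$ occurs is rich with probability at least $c$.*

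**Proof** (i) For infinitely many $j$ we can choose $I_j\subset I$, of size $k_{j+1}$, on which the values $v^i_{j+1}$ are distinct. Let $K$ be the set of these values, and let $V=\{U^i_j:i\in I_j\}$. By avoidance, $V$ is a.s. not contained in $N_j(a)$ for any $a\in K$. So if $|V|\le jk_j$, then $V$ is free for $K$ and meets the set $D$ of Lemma 3.1(ii). Hence

$$\mathsf P(|V|\le jk_j)\le\sum_{i\in I_j}\mathsf P(U^i_j\in D)\le b_j^3\cdot\frac{2b_j^7}{b_j^{11}}\le2^{-j}.$$

The Borel–Cantelli lemma gives (i).

(ii) Along a subsequence of levels, choose finite sets $I_j\subset I$ on which the $v^i_j$ are distinct, with $|I_j|/k_j\to\infty$. Let $\phi_j\in[0,1]$ be the fraction of $i\in I_j$ for which $E_i$ occurs. The reverse Fatou lemma gives $\mathsf E\limsup\phi_j\ge c$. Thus $\limsup\phi_j>0$ with probability at least $c$, and on this event the subfamily is rich. ∎

**Example 2: The word chain.** A *letter* is a symbol that is either marked or unmarked. The state space is the compact metrizable space of words with between $t$ and $3t$ letters. One step has three parts.

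1. Draw a symbol from $\lambda$ conditioned to avoid every symbol in the word.
2. Mark it independently with probability $\gamma$, and append it.
3. If none of the last $t$ letters is marked, keep only those $t$ letters; we call this a *cut*. Otherwise keep the last $3t$ letters, or the whole word if it is shorter.

By (6), the conditioning excludes a set of measure at most $3t\eta\le\gamma$. Given the past, the new symbol therefore has law at most $2\lambda$. Moreover, the law of the new letter is within $2\gamma$ of that of an unmarked draw from $\lambda$.

After $t$ unmarked letters have been appended, the word consists of exactly those letters. So $P^t(x,\cdot)$ is within $2t\gamma=1/8$ of the law of $t$ independent unmarked draws from $\lambda$. Thus $\|P^t(x,\cdot)-P^t(y,\cdot)\|\le1/4$ for all $x,y$. By contraction there is a unique invariant measure $\pi$, and averaging over $y\sim\pi$ shows that $P\in\mathcal M_t$.

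## 4 Vertical backward coupling of the word chain

Consider a rich family of letters, one in each path, that will stay in the words for $l$ more draws. It forces the letters drawn $l$ steps later to be rich. When the skeleton step ends, those letters have $l-h$ draws left. A coupling can therefore gain at most $h$ per skeleton step.

The marks make this gain insecure. With probability bounded away from zero, they prolong the life of a rich family and undo much of the progress. Coalescence then requires a run of order $r$ lucky steps.

To state this precisely, recall (3) and put

$$\delta_n=\begin{cases}0,& m\le t,\\ 0,& m>t,\ n<r,\\ n\exp\{-2^{-14}\lfloor t/(4h)\rfloor\},& m>t,\ n\ge r.\end{cases}$$

**Theorem 4.1** *Let $P$ be the word chain, and let $\pi(A)>0$. For every co-adapted family for $P^m$ whose starting points are i.i.d. from $\pi(\cdot\mid A)$,*

$$\mathsf P(Y^i_n\text{ is the same for all }i)\le\delta_n. \tag{7}$$

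*Consequently, every recursion for $P^m$, with any memory, satisfies*

$$\mathsf P(\Phi_n\text{ is constant on }A)\le\delta_n. \tag{8}$$

*In particular, $T=\infty$ a.s. if $m\le t$. If $m>t$, then $T\ge r$ a.s. and*

$$\mathsf ET\ge\tfrac12\exp\{2^{-14}\lfloor t/(4h)\rfloor\}. \tag{9}$$

**Proof** The *age* of a letter is the number of letters after it in the word. Say that a letter has *lease $l$* if it will still be present after $l-1$ further steps, whatever letters are appended. This depends only on its age and on the length and marks of the word. A letter with lease $l$ also has every shorter lease. A letter of age $a<t$ has lease $t-a$.

Suppose that $x$ contains a letter with symbol $v$ and lease $l$, where $\max(0,m-t)<l\le m$. The symbol appended at step $l$ avoids $v$. After step $m$ it has age $m-l<t$, so it is still present. Thus, for $Y\sim P^m(x,\cdot)$,

$$\text{the symbol of age }m-l\text{ in }Y\text{ avoids }v\text{ a.s. and has law at most }2\lambda. \tag{10}$$

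We shall apply Lemma 3.2 under the regular conditional law of $\{Y^i_{n+1}\}_i$ given $\mathcal F_n$. By (5), its marginals are a.s. the laws $P^m(Y^i_n,\cdot)$.

Let $Z_n$ be the largest $l\in\{1,\dots,t\}$ for which the symbols of age $t-l$ in the words $Y^i_n$ form a rich family. Put $Z_n=0$ if there is no such $l$. If all the words agree at time $n$, then $Z_n=0$.

Since $\pi=\pi P$, the last symbol has law at most $2\lambda/\pi(A)$ under $\pi(\cdot\mid A)$. At level $j$ it therefore takes at least $\pi(A)|S_j|/2$ values with positive probability. All these values a.s. occur among the starting points. As $|S_j|/k_j\to\infty$, we have $Z_0=t$ a.s.

*The case $m\le t$.* If $Z_n\ge1$, apply (10) with $l=1$ and then Lemma 3.2(i). The symbols of age $m-1$ at time $n+1$ are a.s. rich, so $Z_{n+1}\ge1$. Induction gives (7).

*The case $m>t$: progress is slow.* If $Z_n=l>h$, the same argument shows that the symbols of age $m-l=t-(l-h)$ are a.s. rich at time $n+1$. Whatever the value of $Z_n$, we thus have

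$$Z_{n+1}\ge Z_n-h\quad\text{a.s.} \tag{11}$$

In particular $Z_n\ge t-nh>0$ for $n<r$, which proves (7) for these $n$.

*The case $m>t$: progress can be lost.* Put $s=\lfloor t/4\rfloor$ and $d=\lfloor s/h\rfloor=\lfloor t/(4h)\rfloor$. If $d=0$ there is nothing more to prove in (7), so assume $1\le h\le s$.

For each age $a$, consider the words $Y^i_{n+1}$ that have a letter of age $a$ with lease $2s$. Let $H_n\in\mathcal F_{n+1}$ be the event that, for some $a$, the symbols of these letters form a rich family. On $H_n$, (10) with $l=2s$ and Lemma 3.2(i) give $Z_{n+2}\ge2s-h$ a.s. Then (11) yields

$$Z_{n+1+e}\ge2s-eh\ge s\qquad\text{a.s. on }H_n,\quad 1\le e\le d. \tag{12}$$

We claim that

$$\mathsf P(H_n\mid\mathcal F_n)\ge2^{-14}\quad\text{on }\{Z_n\ge s\}. \tag{13}$$

To see this, run the chain from any word and follow a letter of age $a\le t-s$. It survives the first $s-1$ steps. Suppose that a mark occurs in steps $1,\dots,s$ and another in steps $t-s+1,\dots,t$. The first prevents cuts at steps $s,\dots,t$. The second prevents cuts at steps $t,\dots,2t-s$. During this time the age of our letter is at most $3t-2s<3t$, so the limit on length does not remove it.

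The letter thus survives step $2t-s$, whatever is appended after step $t$. After step $m$ it has age $a+m$ and lease

$$2t-s-m+1=t-s-h+1\ge2s.$$

Since $s\ge t/7$, the two marks occur with probability

$$\big(1-(1-\gamma)^s\big)^2\ge(1-e^{-1/112})^2\ge113^{-2}>2^{-14}.$$

Now take $a=t-Z_n$. Let $E_i$ be the event that the symbol of age $a$ in $Y^i_n$ appears in $Y^i_{n+1}$ at age $a+m$ with lease $2s$. Each $E_i$ has conditional probability at least $2^{-14}$, so Lemma 3.2(ii) proves (13).

Let $\sigma=\min\{n:Z_n<s\}$. By (11), $\sigma>3d$ a.s. If $\sigma=k$, then by (12) the events $\{Z_n\ge s\}\setminus H_n$ occur for all $n=k-1-d,\dots,k-2$, apart from a null set. Successive conditioning and (13) give

$$\mathsf P(\sigma=k)\le(1-2^{-14})^d.$$

Hence $\mathsf P(Z_n=0)\le\mathsf P(\sigma\le n)\le n\exp(-2^{-14}d)$. This completes the proof of (7).

Finally, $\Phi_n$ has the same law as $F_{n-1}\circ\cdots\circ F_0$, so (7) implies (8). Taking $A=\mathsf X$ gives $\mathsf P(T\le n)\le\delta_n$. The bound (9) follows from $\sum_{n\ge0}(1-n\varepsilon)^+\ge1/(2\varepsilon)$. ∎

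Note that $\delta_1=0$ whenever $m<2t$. By (8) and the multigamma coupler, no set of positive $\pi$-measure is small of order less than $2t$. The doubling in Example 1 is therefore necessary for the method of [6].

It is not necessary for CFTP. The next result shows that Theorem 4.1 gives the correct threshold and the correct order of growth for the word chain.

**Theorem 4.2** *For the word chain and each $m>t$, there is a memoryless recursion for $P^m$ with $\mathsf P(T=r)\ge(3/4)^r$ and $\mathsf ET\le r(4/3)^r$.*

**Proof** First let $m\le2t$. Consider $m$ steps from $x$ in which no mark occurs. Let $O_l(x)$ list the symbols of $x$ that remain when the $l$-th new symbol is drawn. This list is empty for $l>t$.

Call $(u_1,\dots,u_m)$ admissible if each $u_l$ avoids the symbols in $O_l(x)$ and each $u_{l'}$ with $1\le l-l'\le t$. On the admissible set, the law of the new symbols, restricted to the event of no marks, has density at least $(1-\gamma)^m$ with respect to $\lambda^{\otimes m}$.

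We generate an admissible sequence in reverse order. For $l=m,\dots,1$, draw $U_l$ from $\lambda$ conditioned to avoid $O_l(x)$ and to be avoided by $U_{l+1},\dots,U_{\min(m,l+t)}$. Make this draw a fixed function of these conditioning symbols and a uniform variable common to all $x$.

By (6), each conditioning excludes measure at most $4t\eta=\gamma$. The resulting density is therefore at most $(1-\gamma)^{-m}$. Let $Q(x,\cdot)$ be the law of the unmarked word $(U_{m-t+1},\dots,U_m)$. Then

$$P^m(x,\cdot)\ge(1-\gamma)^{2m}Q(x,\cdot)\ge\tfrac34Q(x,\cdot).$$

With probability $3/4$, update all states by the reverse construction. Otherwise use the residual laws.

After one reverse update, all words are unmarked, have length $t$, and share their last $h$ symbols. For an unmarked word of length $t$ and for $l\le t$, the list $O_l(x)$ consists of its last $t-l+1$ symbols. If such words share their last $a<t$ symbols, they receive the same $U_l$ for all $l>t-a$. After the update they therefore share their last $\min(t,a+h)$ symbols.

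So $r$ consecutive reverse updates produce coalescence. Together with $T\ge r$, this gives the first bound. Considering disjoint blocks of $r$ steps gives the second.

When $m=2t$, the law $Q(x,\cdot)$ does not depend on $x$. Thus (2) holds with $\beta=3/4$ for every $m\ge2t$, which covers the remaining cases. ∎

## 5 CFTP without minorization

The last proof used the coordinates of the word chain to measure partial progress. A general chain has no coordinates, but there is a substitute. We say, roughly, that the paths are within $k$ stages of coalescence if there are two states such that each path could plausibly be at one of them after $kh$ more steps of $P$. We show that one skeleton step reduces $k$ by one with probability bounded below.

The two states are only a bookkeeping device, and the paths need not visit them. The recursion uses its memory to remember them.

**Theorem 5.1** *Let $P\in\mathcal M_t$ and $m>t$. There is a recursion for $P^m$ with memory $r+1$ such that*

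$$\mathsf ET\le2(r+2)\,256^{\,r+1}.$$

We first define plausibility. Note that $t\le rh<m$. We construct Borel relations $R_0,\dots,R_r\subset\mathsf X^2$ satisfying

$$P^{kh}\big(x,\{z:(x,z)\in R_k\}\big)\ge7/8\quad\text{for all }x. \tag{14}$$

Let $R_0$ be the diagonal. Given $R_{k-1}$, where $1\le k\le r$, put

$$J_k(z,du)=\int P^{m-kh}(z,dw)\,P^{(k-1)h}(w,du)\,\mathbf 1_{R_{k-1}}(w,u).$$

The exponents sum to $t$. So $J_k(z,\cdot)\le P^t(z,\cdot)$, and by (14) the difference has mass at most $1/8$. Let $g_k(z,\cdot)$, with values in $[0,1]$, be the density of $J_k(z,\cdot)\wedge\pi$ with respect to $\pi$. By (1),

$$\int g_k(z,u)\pi(du)\ge5/8\quad\text{for all }z. \tag{15}$$

With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, define

$$G_k(x,u)=\int P^{kh}(x,dz)g_k(z,u),\qquad D_k(x,z)=\int\frac{g_k(z,u)}{G_k(x,u)}\,\pi(du).$$

Tonelli's theorem gives

$$\int P^{kh}(x,dz)D_k(x,z)=\pi\{u:G_k(x,u)>0\}\le1.$$

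For $k<r$, put $R_k=\{D_k\le8\}$. Then (14) follows from Markov's inequality. Finally, put $R_r=\mathsf X^2$.

For $0\le k\le r$, write

$$C_k(z,z')=\{x:(x,z)\in R_k\text{ or }(x,z')\in R_k\}.$$

Thus $C_r(z,z')=\mathsf X$ and $C_0(z,z')=\{z,z'\}$. A *certificate of order $k$* is a triple $c=(x^*,z,z')$ with $x^*\in C_k(z,z')$, and we then write $C(c)=C_k(z,z')$. Certificates of every order exist, by (14). The point $x^*$ is there only to deal with null sets.

**Lemma 5.2** *Let $\beta=1/256$, and let $c$ be a certificate of order $k$. There is a random map $F$ on $C(c)$ such that*

$$\beta\,\mathsf P(F(x)\in\cdot)\le P^m(x,\cdot),\qquad x\in C(c). \tag{16}$$

*If $k=0$, the map is constant. If $k\ge1$, it takes all of $C(c)$ into $C(c')$ for a random certificate $c'$ of order $k-1$. The construction is jointly measurable in $c$, $x$ and a uniform seed.*

**Proof** Write $c=(x^*,z,z')$. If $k=0$, the measure $P^m(z,\cdot)\wedge P^m(z',\cdot)$ has mass at least $1/2$. Send both states to one draw from its normalization.

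Now let $k\ge1$. We first construct random states $V,V'$, and for each $x\in C(c)$ a choice $U_x\in\{V,V'\}$, such that

$$\beta\,\mathsf P(U_x\in du)\le G_k(x,u)\pi(du). \tag{17}$$

Suppose $k=r$, and put $\bar g_r(u)=\int g_r(y,u)\pi(dy)$. Since $rh\ge t$, (1) gives $G_r(x,u)\ge(\bar g_r(u)-1/4)^+$ for all $x$. By (15), the right side has $\pi$-integral at least $3/8$. Normalize it to a density, and let $U_x=V=V'$ be a single draw from it. Then (17) holds.

Suppose $k<r$. Let $q$ be the probability density proportional to $\min\{g_k(z,\cdot),g_k(z',\cdot)\}$. By (15) and $g_k\le1$, the normalizing constant is at least $1/4$. The definition of $R_k$ now gives

$$q\le4,\qquad\int\frac{q(u)}{G_k(x,u)}\,\pi(du)\le32\quad\text{for all }x\in C(c).$$

Draw $V,V'$ independently with density $q$. Let $U_x$ be the one at which $G_k(x,\cdot)$ is larger, choosing $V$ in a tie. Markov's inequality for $1/G_k(x,V')$ shows that $\mathsf P(G_k(x,V')\le y)\le32y$ for every $y\ge0$. Therefore

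$$\mathsf P(U_x\in du)\le2q(u)\,\mathsf P\big(G_k(x,V')\le G_k(x,u)\big)\,\pi(du)\le256\,G_k(x,u)\pi(du),$$

which is (17). Two candidates are used because the functions $G_k(x,\cdot)$ need have no common nonzero lower bound.

It remains to turn $U_x$ into a transition of the skeleton. Consider

$$M_k(x;dw,du)=P^m(x,dw)\,P^{(k-1)h}(w,du)\,\mathbf 1_{R_{k-1}}(w,u).$$

Its $w$-marginal is at most $P^m(x,\cdot)$. Its $u$-marginal is

$$\int P^{kh}(x,dy)J_k(y,du)\ge G_k(x,u)\pi(du).$$

Let $B_k(x,u;dw)$ be a disintegration of $M_k$ given $u$. Draw $W_x$ from $B_k(x,U_x;\cdot)$, using one further uniform variable for all $x$. By (17),

$$\beta\,\mathsf P(W_x\in dw,\,U_x\in du)\le M_k(x;dw,du).$$

So $W_x$ satisfies the bound in (16), and $W_x\in C_{k-1}(V,V')$ a.s. for each fixed $x\in C(c)$.

The exceptional null set may depend on $x$, whereas we need the inclusion for all $x$ at once. Put $c'=(W_{x^*},V,V')$. Define $F(x)=W_x$ if $W_x\in C_{k-1}(V,V')$, and $F(x)=W_{x^*}$ otherwise. On the single null event that $c'$ is not a certificate, replace it by a fixed certificate of order $k-1$ and map every $x$ to the first entry of that certificate. These changes do not alter the law of any $F(x)$, and now $F(C(c))\subset C(c')$ always. ∎

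**Proof of Theorem 5.1** Split each seed $\xi_n$ into a coin $e_n\in\{0,1\}$, with $\mathsf P(e_n=1)=\beta$, and an independent uniform variable. Let $\rho_n$ be the number of consecutive ones ending at time $n-1$, capped at $r+1$.

If $\rho_n=r+1$, use any memoryless update for $P^m$.

If $\rho_n\le r$, we hold a certificate $c_n$ of order $r-\rho_n$. It is a fixed certificate when $\rho_n=0$, and otherwise it is the one produced at time $n-1$. States outside $C(c_n)$ are moved by any memoryless update. States in $C(c_n)$ are moved as follows.

- If $e_n=1$, apply the map $F$ of Lemma 5.2. If the order of $c_n$ is positive, this also produces $c_{n+1}$.
- If $e_n=0$, use the residual law $\big(P^m(x,\cdot)-\beta\,\mathsf P(F(x)\in\cdot)\big)/(1-\beta)$, computed with $c_n$ held fixed.

The residual is a probability measure by (16). Both $\rho_n$ and $c_n$ are functions of $\xi_{n-r-1},\dots,\xi_{n-1}$, and (4) holds for all values of these seeds. We thus have a recursion with memory $r+1$.

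Suppose that a zero is followed by $r+1$ ones. The maps at those $r+1$ times use certificates of orders $r,r-1,\dots,0$. The first certificate covers all of $\mathsf X$, so their composition is constant. Disjoint blocks of $r+2$ coins show this pattern independently, each with probability $(1-\beta)\beta^{r+1}$. Hence

$$\mathsf ET\le\frac{r+2}{(1-\beta)\beta^{r+1}}\le2(r+2)\,256^{\,r+1}.\qquad ∎$$

## 6 Finite chains and verifiable coupling times

Every finite irreducible aperiodic chain admits CFTP without subsampling, by moving distinct states independently. One might therefore suspect that Theorem 4.1 reflects only a pathology of uncountable spaces. In fact, finite chains obey the same worst-case bounds.

Define

$$\mathcal T(t,m)=\sup_{P\in\mathcal M_t}\ \inf\ \mathsf ET,$$

where the infimum is over all recursions for $P^m$ with finite memory.

**Theorem 6.1** *If $m\le t$, then $\mathcal T(t,m)=\infty$. If $m>t$ and $r=\lceil t/(m-t)\rceil$, then*

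$$\tfrac13\exp(2^{-16}r)\le\mathcal T(t,m)\le\exp(13r).$$

*Both statements remain true when the supremum is restricted to finite irreducible chains.*

**Proof** The upper bound follows from Theorem 5.1. Since $\lfloor t/(4h)\rfloor\ge(r-5)/4$, Theorem 4.1 gives the lower bounds for general chains. We transfer them to finite chains by compactness.

Truncate the word chain at level $J$. That is, give all coordinates beyond $J$ fixed values, and impose the avoidance conditions only for $j<J$. The argument in Example 2 shows that this finite chain is in $\mathcal M_t$. Let $P_J$ be its restriction to the support of its invariant measure $\pi_J$. Then $P_J$ is irreducible.

Call a function of a word a cylinder function if it depends only on the length, the marks and finitely many levels. Such functions are dense among the continuous functions. Given the current word, the coordinates of the new symbol are independent, and the law of coordinate $j$ involves only level $j+1$. So if $\phi$ is a cylinder function and $k$ is fixed, then $P^k\phi$ is a cylinder function. Moreover, for all large $J$ it equals $P_J^k\phi$ on the state space of $P_J$. Every weak limit point of $\pi_J$ is therefore invariant for $P$, and hence $\pi_J\to\pi$ weakly.

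For each $J$, take any recursion for $P_J^m$, with vertical time $T_J$. Run it forward from an i.i.d. sequence of starting points with law $\pi_J$, independent of the seeds. The resulting array $\{Y^i_n\}$ takes values in a compact metrizable space.

In any weak limit of these arrays, the starting points are i.i.d. from $\pi$. Let $\Psi$ be a continuous function of the array up to time $n$, and let $\phi$ be a cylinder function. The identity

$$\mathsf E\big[\Psi\cdot\big(\phi(Y^i_{n+1})-P^m\phi(Y^i_n)\big)\big]=0$$

holds for large $J$ and passes to the limit. The limit is thus a co-adapted family for $P^m$.

The event that all paths agree at time $n$ is closed. The portmanteau theorem and (7) now give $\limsup_J\mathsf P(T_J\le n)\le\delta_n$. By Fatou's lemma,

$$\liminf_J\mathsf ET_J\ge\sum_{n\ge0}(1-\delta_n)^+.$$

This sum is infinite if $m\le t$, and otherwise is at least the right side of (9). The recursions were arbitrary, so the proof is complete. ∎

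We finally return to the distinction drawn in [6] between a backward coupling and its verification. Take a memoryless recursion and a fixed state $x_0$. A random time $\nu$ is a *backward coupling time* if, a.s., $\Phi_k(x_0)$ takes the same value for all $k\ge\nu$. Call $\nu$ *verifiable* if $\{\nu\le n\}$ is determined by $\xi_{-n},\dots,\xi_{-1}$ for each $n$.

**Theorem 6.2** *(i) For every $P\in\mathcal M_t$ and $m\ge t$, there is a memoryless recursion for $P^m$ whose minimal backward coupling time from any $x_0$ satisfies $\mathsf P(\nu>n)\le\frac83(5/8)^n$.*

*(ii) For the word chain, every verifiable backward coupling time of every memoryless recursion for $P^m$ satisfies $\mathsf P(\nu\le n)\le\delta_n$.*

**Proof** Part (i) uses the known coupling by common rejection sampling (see [2]). Let $g(x,\cdot)\le1$ be the density of $P^m(x,\cdot)\wedge\pi$ with respect to $\pi$. Its integral is at least $3/4$. Draw i.i.d. pairs $(V_i,\theta_i)$, where $V_i\sim\pi$ and $\theta_i$ is an independent uniform variable. With probability $3/4$, send each $x$ to the first $V_i$ with $\theta_i\le g(x,V_i)$. This draw has law at most $\frac43P^m(x,\cdot)$, so otherwise we may use the residual laws.

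Any two states both accept $V_1$ with probability at least $1/2$. They therefore merge in one step with probability at least $3/8$. Hence $\mathsf P(\Phi_{k+1}(x_0)\ne\Phi_k(x_0))\le(5/8)^k$, and summing over $k\ge n$ proves (i).

For (ii), write $\Phi_{n+k}(x_0)=\Phi_n(W_k)$, where $W_k\sim P^{mk}(x_0,\cdot)$ is independent of $\xi_{-n},\dots,\xi_{-1}$. Condition on these seeds. Almost surely on $\{\nu\le n\}$, the set $\{x:\Phi_n(x)=\Phi_n(x_0)\}$ has full $P^{mk}(x_0,\cdot)$-measure for every $k$. Letting $k\to\infty$, it has full $\pi$-measure. On this event, $\Phi_n$ a.s. sends an independent i.i.d. sample from $\pi$ to a single point. Now apply (7) with $A=\mathsf X$. ∎

For the word chain at $m=t$, then, a backward coupling can occur in bounded mean time, but it can never be verified. At $m=t+1$ it can be verified, though only in mean time exponential in $t$.

One question remains open. The word chain needs no memory, by Theorem 4.2, but our general construction does use it. Consider the least $m_0$ such that every chain in $\mathcal M_t$ has a successful *memoryless* vertical coupling for all $m\ge m_0$. Theorem 4.1 and Example 1 show that $t+1\le m_0\le2t$. With finite memory the answer is exactly $t+1$, and we do not know whether the same is true without it.
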